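# A short convergence proof for the inertial generalized iteratively reweighted ℓ₁ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kang recently proved that the generalized iteratively reweighted ℓ₁ algorithm with inertial extrapolation (GIRL1E) produces a sequence of finite length that converges to a critical point when the objective is a Kurdyka–Łojasiewicz (KL) function. We give a short, self-contained proof of this theorem. Each iterate minimizes the objective plus a quadratic term, up to an error proportional to the current decrease of a Lyapunov sequence. This estimate yields both criticality and finite length. The proof needs no sum or chain rule, no subgradient bound at the iterates, no study of the limit set, and no uniformization of the KL property. The KL property is used only for the objective itself, at a single cluster point.

**Keywords:** iteratively reweighted ℓ₁ algorithm; inertial extrapolation; proximal point; finite length; Kurdyka–Łojasiewicz property

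**Mathematics Subject Classification:** 90C26, 65K10, 49M37

## 1. Introduction

Many models for sparse recovery and image restoration combine a convex data term with a concave penalty. Reweighting reduces such a model to a succession of convex problems, and extrapolation often speeds up the resulting method. The objective values may then fail to decrease, which makes convergence of the iterates harder to prove.

The problem studied by Kang [1] is

$$\min_{x\in\mathbb R^n}F(x):=p(x)+q(x)+h(g(x)).\tag{1.1}$$

Here $p:\mathbb R^n\to(-\infty,+\infty]$ is a proper lower semicontinuous convex function. The function $q:\mathbb R^n\to\mathbb R$ is convex and $C^1$, and its gradient is co-coercive with respect to a symmetric matrix $L\succ0$. The map $g:\mathbb R^n\to\mathbb R^m$ has convex components. The function $h$ is concave and $C^1$ on a convex set $D\supset\operatorname{Im}(g)$, is coordinatewise nondecreasing ($\nabla h\ge0$), and has an $M$-Lipschitz gradient. The objective $F$ is lower semicontinuous, coercive and bounded below. In [1], $F$ is also definable in an o-minimal structure, an assumption we will not need.

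Iteratively reweighted ℓ₁ methods were popularized by Candès, Wakin and Boyd [2], and were analyzed under the Kurdyka–Łojasiewicz (KL) property by Ochs et al. [3]. Yu and Pong [4] added extrapolation. Kang extended their first scheme to (1.1) under the name GIRL1E, and proved finite length and convergence to a critical point [1, Theorem 3.1].

The proofs in [1, 4] follow the pattern of [5, 6]. They introduce a Lyapunov function on $\mathbb R^n\times\mathbb R^n$ and bound one of its subgradients by means of sum and chain rules. They then show that this function is constant on the limit set, uniformize its KL inequality over that set, and sum a two-step recursion. The abstract theorems for inertial methods in [7, 8] can replace the final stage. One must still supply the subgradient bound, the convergence of function values, and the KL property of the Lyapunov function.

Our proof rests instead on the inequality

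$$E_k\le F(x)+K\|x-x^k\|_2^2+K(E_k-E_{k+1})\qquad\text{for all }x\in\mathbb R^n,\tag{1.2}$$

where $E_k\ge F(x^k)$ is a nonincreasing sequence of numbers. A passage to the limit in (1.2) shows that cluster points are critical. Taking for $x$ a proximal point of $x^k$ produces a point at which the KL inequality of $F$ can be applied directly.

The ingredients have precedents. Drusvyatskiy, Ioffe and Lewis [9] certify near-stationarity at a point close to the iterate, and Davis and Drusvyatskiy [10] test the model inequality at a proximal point of the objective. The closest KL analyses we know are those of Bonettini et al. [11] and of Xu, Li and Pong [12]. The former applies the uniformized KL inequality of a merit function at auxiliary points. The latter obtains finite length for weakly convex KL functions from approximate subdifferentials and monotone surrogate values, and (1.2) can be read as an approximate subgradient inequality in that spirit. The intermediate weight in our Lyapunov sequence is used by Wen, Chen and Pong [13]. Separating large from small relative energy drops follows Merlet and Pierre [14]. Trapping the sequence near one cluster point is Łojasiewicz's classical argument, in the discrete form of [5, 15].

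Our contribution is to combine these ideas into a proof with the following features:

- The algorithm enters only through inequalities between function values and distances. The subdifferential is used only through its definition.
- Each step is bounded directly by a telescoping difference, and no abstract convergence theorem is invoked.
- Theorem 3.1 of [1] is obtained in full under slightly weaker hypotheses. Definability is dropped, the metric $\bar L$ may equal $L$, and the KL property is needed at one point only.

Section 2 collects definitions and elementary estimates. Section 3 recalls the algorithm, proves three lemmas and states the theorem. Section 4 compares the argument with earlier ones, and the Appendix completes the proof of the theorem.

## 2. Mathematical preliminaries

We write $\|\cdot\|_2$ for the Euclidean norm and the associated operator norm. For a symmetric matrix $A\succ0$, we put $\|x\|_A:=\langle Ax,x\rangle^{1/2}$.

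Let $f:\mathbb R^n\to(-\infty,+\infty]$ be proper and lower semicontinuous. A vector $v$ belongs to the Fréchet subdifferential $\hat\partial f(z)$ at $z\in\operatorname{dom}f$ if

$$f(x)\ge f(z)+\langle v,x-z\rangle+o(\|x-z\|_2)\qquad\text{as }x\to z.$$

The limiting subdifferential $\partial f(z)$ consists of the limits of vectors $v^j\in\hat\partial f(z^j)$ with $z^j\to z$ and $f(z^j)\to f(z)$. In particular, it contains $\hat\partial f(z)$. The point $z$ is *critical* if $0\in\partial f(z)$.

The only fact about subgradients that we need is that, for $c>0$,

$$z\text{ minimizes }f+c\|\cdot-y\|_2^2\quad\Longrightarrow\quad 2c(y-z)\in\partial f(z).\tag{2.1}$$

Indeed, expanding the squares in the minimality inequality gives $f(x)\ge f(z)+\langle 2c(y-z),x-z\rangle-c\|x-z\|_2^2$.

The function $f$ has the *KL property* at $x^*\in\operatorname{dom}\partial f$ if

$$\varphi'(f(x)-f(x^*))\operatorname{dist}(0,\partial f(x))\ge1\qquad\text{whenever }x\in U,\quad 0<f(x)-f(x^*)<\eta,\tag{2.2}$$

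for some neighborhood $U$ of $x^*$, some $\eta>0$, and some continuous concave $\varphi:[0,\eta)\to\mathbb R_+$ that is $C^1$ with $\varphi'>0$ on $(0,\eta)$. Subtracting a constant, we may take $\varphi(0)=0$. A *KL function* has this property at every point of $\operatorname{dom}\partial f$.

We next bound the linearization errors of $q$ and $h$. With $w:=\nabla q(x)-\nabla q(y)$, co-coercivity means that $\|w\|_{L^{-1}}^2\le\langle w,x-y\rangle$ for all $x,y$. Since $\langle w,x-y\rangle\le\|w\|_{L^{-1}}\|x-y\|_L$, it follows that $\langle w,x-y\rangle\le\|x-y\|_L^2$. Convexity and integration along a segment now give

$$0\le q(x)-q(y)-\langle\nabla q(y),x-y\rangle\le\tfrac12\|x-y\|_L^2.\tag{2.3}$$

For $u,v\in D$, the tangent inequalities of the concave function $h$ at $v$ and at $u$ give

$$0\le h(v)+\langle\nabla h(v),u-v\rangle-h(u)\le\langle\nabla h(v)-\nabla h(u),u-v\rangle\le M\|u-v\|_2^2.\tag{2.4}$$

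Finally, we use the textbook fact that a finite convex function on $\mathbb R^n$ is Lipschitz on every bounded set [16, Theorem 10.4].

## 3. Algorithm and proposed analysis

The method of [1] is the following.

> **Algorithm 1** (GIRL1E). Choose $x^0\in\mathbb R^n$ and put $x^{-1}=x^0$. For $k=0,1,2,\dots$, compute
>
> $$\omega^k=\nabla h(g(x^k)),\qquad \bar x^k=x^k+\beta_k(x^k-x^{k-1}),$$
>
> $$x^{k+1}=\arg\min_x\Big\{p(x)+\langle\nabla q(\bar x^k),x-\bar x^k\rangle+\langle\omega^k,g(x)\rangle+\tfrac12\|x-\bar x^k\|_{\bar L}^2\Big\}.$$

The hypotheses on (1.1) remain in force, and the parameters satisfy two conditions:

- $0\le\beta_k\le\bar\beta$ for all $k$, where $\bar\beta<1$.
- $\bar L$ is symmetric and $\bar L\succeq L$. (In [1], $\bar L\succ L$.)

Because $\omega^k\ge0$, the objective of the subproblem is proper, lower semicontinuous and strongly convex. Thus $x^{k+1}$ is well defined, and $F(x^k)$ is finite for $k\ge1$. For these $k$, define

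$$d_k:=\|x^k-x^{k-1}\|_{\bar L},\qquad E_k:=F(x^k)+\frac{1+\bar\beta^2}{4}\,d_k^2.$$

The weight is the midpoint of $\bar\beta^2/2$ and $1/2$, chosen so that the drop $E_k-E_{k+1}$ controls both $d_k$ and $d_{k+1}$. The first lemma contains everything we need to know about the algorithm.

**Lemma 3.1.** *The sequence $\{E_k\}$ is nonincreasing, and $\{x^k\}$ is bounded. Put $s_k:=\sqrt{E_k-E_{k+1}}$. There is $K>0$ such that, for all $k\ge1$ and $x\in\mathbb R^n$,*

$$\|x^{k+1}-x^k\|_2\le Ks_k,\tag{3.1}$$

$$E_k\le F(x)+K\|x-x^k\|_2^2+Ks_k^2.\tag{3.2}$$

*Proof.* Up to an additive constant, the objective of the subproblem is

$$Q_k(x):=p(x)+q(\bar x^k)+\langle\nabla q(\bar x^k),x-\bar x^k\rangle+h(g(x^k))+\langle\omega^k,g(x)-g(x^k)\rangle+\tfrac12\|x-\bar x^k\|_{\bar L}^2.$$

By (2.3), (2.4) and $\bar L\succeq L$,

$$F(x)\le Q_k(x)\le F(x)+\tfrac12\|x-\bar x^k\|_{\bar L}^2+M\|g(x)-g(x^k)\|_2^2.$$

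Since $Q_k$ is $1$-strongly convex for $\|\cdot\|_{\bar L}$, its minimizer satisfies $Q_k(x^{k+1})+\frac12\|x-x^{k+1}\|_{\bar L}^2\le Q_k(x)$. Hence, for all $x$,

$$F(x^{k+1})+\tfrac12\|x-x^{k+1}\|_{\bar L}^2\le F(x)+\tfrac12\|x-\bar x^k\|_{\bar L}^2+M\|g(x)-g(x^k)\|_2^2.\tag{3.3}$$

Taking $x=x^k$ gives $F(x^{k+1})+\frac12d_{k+1}^2\le F(x^k)+\frac12\bar\beta^2d_k^2$. With $a:=(1-\bar\beta^2)/4>0$, this reads

$$a(d_k^2+d_{k+1}^2)\le E_k-E_{k+1}.\tag{3.4}$$

So $\{E_k\}$ is nonincreasing, and (3.1) holds for every $K\ge(a\lambda_{\min}(\bar L))^{-1/2}$. Moreover, every $x^k$ with $k\ge1$ lies in $S:=\{x:F(x)\le E_1\}$, which is bounded by coercivity.

If $x\notin S$, then $E_k\le E_1<F(x)$, and (3.2) is immediate. Let $x\in S$, and let $G$ be a Lipschitz constant of $g$ on $S$. Using (3.3), the bound $\frac12\|x-\bar x^k\|_{\bar L}^2\le\|x-x^k\|_{\bar L}^2+d_k^2$, and then (3.4), we get

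$$\begin{aligned}
E_k&\le F(x^{k+1})+d_{k+1}^2+s_k^2\\
&\le F(x)+\|x-x^k\|_{\bar L}^2+MG^2\|x-x^k\|_2^2+d_k^2+d_{k+1}^2+s_k^2\\
&\le F(x)+(\|\bar L\|_2+MG^2)\|x-x^k\|_2^2+(1+1/a)s_k^2.
\end{aligned}$$

Thus (3.2) holds once $K$ also exceeds the two coefficients in the last line. □

The next lemma takes the place of the usual relative error condition. It finds a small subgradient at a point near the iterate.

**Lemma 3.2.** *For each $k\ge1$, there is $z^k\in\mathbb R^n$ such that*

$$\|z^k-x^k\|_2\le s_k,\qquad E_k-2Ks_k^2\le F(z^k)\le E_k,\qquad\operatorname{dist}(0,\partial F(z^k))\le4Ks_k.$$

*Proof.* Let $z^k$ minimize the proper, lower semicontinuous and coercive function $F+2K\|\cdot-x^k\|_2^2$, and put $r:=\|z^k-x^k\|_2$. Minimality and (3.2) give

$$F(z^k)+2Kr^2\le F(x^k)\le E_k\le F(z^k)+Kr^2+Ks_k^2.$$

Comparing the two ends yields $r\le s_k$, and the same chain then gives both bounds on $F(z^k)$. The last assertion follows from (2.1). □

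Inequality (3.2) also identifies the limit of $\{E_k\}$ and shows that cluster points are critical.

**Lemma 3.3.** *If $x^*$ is a cluster point of $\{x^k\}$, then $E_k\downarrow F(x^*)$ and $0\in\partial F(x^*)$.*

*Proof.* Since $E_k\ge\inf F$, the sequence $\{E_k\}$ has a finite limit $E_\infty$, and $s_k\to0$. Let $x^{k_j}\to x^*$. Lower semicontinuity and (3.2) give

$$F(x^*)\le\liminf_{j\to\infty}F(x^{k_j})\le E_\infty\le F(x)+K\|x-x^*\|_2^2\qquad\text{for all }x.$$

Taking $x=x^*$ shows that $E_\infty=F(x^*)$. The display also says that $x^*$ minimizes $F+K\|\cdot-x^*\|_2^2$, so $0\in\partial F(x^*)$ by (2.1). □

**Theorem 3.1** (cf. [1, Theorem 3.1]). *Let $F$ be a KL function or, more generally, let $F$ have the KL property at some cluster point of $\{x^k\}$. Then*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|_2<\infty,$$

*and $\{x^k\}$ converges to a critical point of $F$.*

The Appendix derives the theorem from the three lemmas.

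## 4. Conclusions

We have reproved the convergence theorem for GIRL1E from the two estimates of Lemma 3.1. The table shows what replaces each stage of the argument in [1], which parallels that of [4].

| Stage in [1] | Replacement |
|---|---|
| Sum and chain rules, and a subgradient bound at the iterates | One chain of inequalities (Lemma 3.2) |
| Asymptotic criticality and a six-part lemma on limit sets | One passage to the limit (Lemma 3.3) |
| Transfer of the KL property to a function on $\mathbb R^n\times\mathbb R^n$ | Two cases, using the KL inequality of $F$ alone |
| Uniformized KL property | A short induction near one cluster point |
| Two-step recursion and the arithmetic–geometric mean inequality | The telescoping bound (A.1) |

The argument bypasses the auxiliary statement $\operatorname{dist}(0,\partial F(x^k))\to0$ of [1, Corollary 3.1] and does not reprove it. After Lemma 3.1, neither the form of (1.1) nor the update rule is used. The same proof therefore applies to any method that satisfies the conclusions of that lemma, with $E_k\ge F(x^k)$, for a proper, lower semicontinuous and coercive KL function $F$.

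## Appendix: Proof of Theorem 3.1

*Proof.* By Lemmas 3.1 and 3.3, cluster points exist and belong to $\operatorname{dom}\partial F$. Under either hypothesis, we can therefore fix a cluster point $x^*$ at which (2.2) holds for $F$.

Subtracting a constant from $p$, we may assume that $F(x^*)=0$. Then $E_k\downarrow0$ and $s_k^2\le E_k$. Choose $\rho>0$ such that $U$ contains the ball of radius $2\rho$ about $x^*$, and decrease $\eta$ so that $\eta\le\rho^2$. On $[0,\eta)$, define

$$\psi(t):=4\sqrt{Kt}+8K\varphi(t/2),\qquad\text{so that}\qquad\psi'(t)=2\sqrt{K/t}+4K\varphi'(t/2)\quad(t>0).$$

The function $\psi$ is continuous, concave and nonnegative, with $\psi(0)=0$. We claim that

$$s_k\le\psi(E_k)-\psi(E_{k+1})\qquad\text{whenever }E_k<\eta\text{ and }\|x^k-x^*\|_2<\rho.\tag{A.1}$$

Both sides vanish if $s_k=0$, so let $s_k>0$. Then $E_k>0$, and there are two cases.

- If $E_k\le4Ks_k^2$, then $2s_k\sqrt{K/E_k}\ge1$.
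- If $E_k>4Ks_k^2$, then Lemma 3.2 gives $E_k/2<F(z^k)<\eta$. Also $z^k\in U$, because $\|z^k-x^k\|_2\le s_k\le\sqrt{E_k}<\rho$. Since $\varphi'$ is nonincreasing, (2.2) yields
$$1\le\varphi'(F(z^k))\operatorname{dist}(0,\partial F(z^k))\le4Ks_k\,\varphi'(E_k/2).$$

In both cases $s_k\psi'(E_k)\ge1$. Multiplying by $s_k$ and using concavity, we obtain

$$s_k\le\psi'(E_k)(E_k-E_{k+1})\le\psi(E_k)-\psi(E_{k+1}),$$

which is (A.1).

Since $x^*$ is a cluster point and $E_k\downarrow0$, there is $N\ge1$ with

$$E_N<\eta\qquad\text{and}\qquad\|x^N-x^*\|_2+K\psi(E_N)<\rho.$$

Suppose that $\|x^j-x^*\|_2<\rho$ for $N\le j\le k$, as is the case for $k=N$. Then (3.1) and (A.1) give

$$\sum_{j=N}^k\|x^{j+1}-x^j\|_2\le K\psi(E_N),\tag{A.2}$$

and hence $\|x^{k+1}-x^*\|_2\le\|x^N-x^*\|_2+K\psi(E_N)<\rho$. By induction, (A.2) holds for every $k\ge N$. The sequence thus has finite length and converges. Its limit is the cluster point $x^*$, which is critical by Lemma 3.3. □
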